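# The Price of Positive Semidefiniteness in PAC-Bayesian Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nozawa, Germain and Guedj (2020) certify contrastive representations through a prior and a posterior over feature maps. We show that this choice has a polynomial cost which no data-independent prior avoids. Suppose that a linear encoder $W$ with $\|W^\top W\|_F\le\Lambda$ has small contrastive loss. A Rademacher bound certifies this from $O(\Lambda^2)$ triplets. We prove that the worst-case Kullback-Leibler divergence under the best prior over feature maps is $\Theta(\Lambda^{5/2})$. The lower bound covers every architecture and output dimension, and applies to any posterior that beats the zero map by a constant. For priors over linear encoders it also holds in the latent class model and for the zero-one risk. Indefinite similarity scores need divergence only $O(\Lambda^2)$, so the gap comes from the positive semidefiniteness of the learnt kernel.

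## 1 INTRODUCTION

Contrastive unsupervised representation learning (CURL) trains a feature map so that an input has a larger inner product with a similar input than with a dissimilar one. Arora et al. (2019) analysed it through a Rademacher complexity. Nozawa et al. (2020) replaced this complexity by a divergence between distributions over feature maps, which gave computable certificates and training objectives. Later work refined both the Rademacher analysis (Lei et al., 2023; Shen, 2025) and the PAC-Bayes analysis (van Elst and Ghoshdastidar, 2024). The known sample complexity lower bounds (Alon et al., 2024; Arvanitakis et al., 2026) constrain all methods alike, so they do not separate the two.

For linear classifiers with a margin, a Gaussian prior recovers the squared-norm complexity of the Rademacher bound (Langford and Shawe-Taylor, 2002). The contrastive margin of a linear encoder is linear in $W^\top W$, so one might expect the same for CURL. We show that this fails.

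Limitations of PAC-Bayes and information-theoretic bounds are known for thresholds without a margin (Livni and Moran, 2020) and for stochastic convex optimisation (Livni, 2023). Those results allow distribution-dependent priors, which ours do not. Our obstruction is of another kind: it disappears when the learner may use scores that are not inner products of features. Two earlier observations are related. Bluhm and Stilck França (2017) show that positive linear maps cannot compress matrices with Frobenius-norm error guarantees. Aitchison (2020) observes that wide Gaussian priors leave the kernel little freedom to vary.

**Our contributions.** In the latent class model, we prove that every prior over linear encoders pays $\Omega(\Lambda^{5/2})$. Isotropic Gaussian priors also pay $\Omega(d\Lambda^{3/2})$ in output dimension $d$ (Theorem 3). For general triplet distributions, we extend the first bound to priors over nonlinear feature maps (Theorem 4). We then construct a Gaussian prior that attains $O(\Lambda^{5/2})$ (Theorem 6). These bounds match without logarithmic factors. To our knowledge, they are the first lower bounds on PAC-Bayes certificates for CURL that hold for all priors and exceed the sample complexity.

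## 2 CONTRASTIVE LEARNING AND ITS CERTIFICATES

### 2.1 LEARNING FRAMEWORK

Let $X$ be the unit ball of $\mathbb R^{d_0}$, and let $\mathcal U$ be a distribution of triplets $(x,x^+,x^-)\in X^3$. We call $\mathcal U$ a *latent class model* if it draws two independent classes $c^+,c^-\sim\rho$, and then draws independently $x,x^+\sim\mathcal D_{c^+}$ and $x^-\sim\mathcal D_{c^-}$.

**Loss functions.** A feature map $f:X\to\mathbb R^d$ has margin $Z_f=f(x)\cdot[f(x^+)-f(x^-)]$. Its contrastive loss and risk are
$$L_{\rm un}(f)=\mathbb E\,\ell(Z_f),\qquad R_{\rm un}(f)=\Pr(Z_f<0)+\tfrac12\Pr(Z_f=0).$$
Ties count as half an error, since otherwise the zero map would be perfect. The function $\ell$ is either $\max\{0,1-v\}$ or $\log_2(1+e^{-v})$. Both choices are nonnegative, convex, nonincreasing and 2-Lipschitz. They tend to $0$ at $+\infty$, satisfy $\ell(0)=1$, and obey
$$\ell(v)\ge1-v,\qquad \ell(-v)\ge1+v/2\qquad(v\ge0).\tag{1}$$
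In particular $R_{\rm un}\le L_{\rm un}$. The loss and risk of a distribution $\mathcal Q$ over feature maps are the averages over $f\sim\mathcal Q$. We assume that $f(x)$ is jointly measurable in $(f,x)$.

**Linear encoders.** We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Let $\mathcal W_\Lambda$ be the set of maps $x\mapsto Wx$, of any output dimension, with $\|W^\top W\|_F\le\Lambda$. We call $\mathcal U$ *$(\Lambda,\eta)$-easy* if some $f\in\mathcal W_\Lambda$ has $L_{\rm un}(f)\le\eta$.

Throughout, $\eta\in(0,1/10)$ is fixed. The constants $C,c_0$ are universal. The positive constants $c,c',c_1$, and the meaning of "large", depend only on $\eta$. The values of $C$ and $c$ may change between lines.

### 2.2 KNOWN GUARANTEES

The margin of a linear encoder is $\langle W^\top W,\,x(x^+-x^-)^\top\rangle$, and the second matrix has Frobenius norm at most 2. The Rademacher bound for linear classes (Bartlett and Mendelson, 2002; see Cao et al., 2016, for similarity learning) therefore applies. With probability $1-\delta$ over $m$ iid triplets,
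$$\sup_{f\in\mathcal W_\Lambda}|L_{\rm un}(f)-\widehat L_{\rm un}(f)|\le C\Lambda\sqrt{\ln(2/\delta)/m}.\tag{2}$$
On an easy distribution, $O(\Lambda^2)$ triplets thus certify a loss of $2\eta$.

Nozawa et al. (2020) instead apply the inequality of Catoni (2007). Fix $\lambda>0$ and a prior $\mathcal P$ over feature maps with $\|f(\cdot)\|\le B$, and put $B_\ell=\ell(-2B^2)\ge1$. With probability $1-\delta$, every $\mathcal Q$ satisfies
$$L_{\rm un}(\mathcal Q)\le B_\ell\,\frac{1-\exp\!\big(-\frac{\lambda}{B_\ell}\widehat L_{\rm un}(\mathcal Q)-\frac{{\rm KL}(\mathcal Q\|\mathcal P)+\ln(1/\delta)}{m}\big)}{1-e^{-\lambda}}.\tag{3}$$
The same holds for $R_{\rm un}$, with $B_\ell=1$ and no norm constraint. For dependent data, their objective has a penalty of order at least $\sqrt{(\chi^2(\mathcal Q\|\mathcal P)+1)/m}$.

Inequalities (2) and (3) hold for every $\mathcal U$. In a latent class model, they also control the average loss of the mean classifier on balanced binary tasks. That loss is at most $(L_{\rm un}-\tau)/(1-\tau)$, where $\tau=\Pr(c^+=c^-)$ (Arora et al., 2019, Lemma 4.3).

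Finally, suppose that arbitrary bilinear scores $x^\top My$ are allowed. Give $M$ iid $\mathcal N(0,\varepsilon^2)$ entries under the prior, and shift the mean to $W^\top W$ under the posterior. Each score is then within $\varepsilon$ of its target in expectation, and the divergence is at most $\Lambda^2/(2\varepsilon^2)$. This is the construction of Langford and Shawe-Taylor (2002). Its draws are in general indefinite, so they do not come from feature maps.

## 3 PAC-BAYES LOWER BOUNDS

### 3.1 PRIOR MASS AND RANDOM SUBSPACES

A good certificate requires prior mass on good predictors. This principle is standard (see Picard-Weibel et al., 2025, and compare Beimel et al., 2013). We use the following form.

**Lemma 1.** *Let $L$ be $L_{\rm un}$ or $R_{\rm un}$, and let $\gamma\in[1/2,1]$. Suppose that $\mathcal P\{f:L(f)\le\gamma-\eta\}\le e^{-K}$. Then every $\mathcal Q$ with $L(\mathcal Q)\le\gamma-2\eta$ satisfies*
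$${\rm KL}(\mathcal Q\|\mathcal P)\ge\eta K-\ln2,\qquad \chi^2(\mathcal Q\|\mathcal P)+1\ge\eta^2e^{K}.$$
*If moreover $m\ln(1/\eta)\le\eta K-\ln 2$, then with probability $1-\delta$ the bound (3) for $L$ is at least $\gamma-2\eta$ for every posterior.*

*Proof.* Let $A=\{f:L(f)\le\gamma-\eta\}$. Markov's inequality gives $\mathcal Q(A)\ge\eta$. Data processing gives ${\rm KL}\ge\mathcal Q(A)\ln(1/\mathcal P(A))-\ln2$. Cauchy-Schwarz gives $\mathcal Q(A)^2\le(\chi^2+1)\mathcal P(A)$.

For the last claim, work on the event where (3) holds. Its right-hand side is then at least $\max\{L(\mathcal Q),1-e^{-{\rm KL}/m}\}$. Either the first term exceeds $\gamma-2\eta$, or the second is at least $1-\eta$. ∎

Our distributions hide an $r$-dimensional subspace of $\mathbb R^n$. A *frame* is an $n\times r$ matrix with orthonormal columns.

**Lemma 2.** *Let $n\ge4$ and $r<n$, and let $G$ be a uniformly random frame. For every $A\in\mathbb R^{d\times n}$ and $t\ge0$,*
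$$\Pr\big(\sqrt n\,\|AG\|_*>(r+t)\|A\|_F\big)\le e^{-c_0t^2}.$$

*Proof.* We have $\mathbb E\|AG\|_*\le\sqrt r\,(\mathbb E\|AG\|_F^2)^{1/2}=r\|A\|_F/\sqrt n$. Also $\|A(G-G')\|_*\le\|A\|_F\|G-G'\|_F$. Realise $G$ as the first $r$ columns of a Haar element of $SO(n)$. A function on $SO(n)$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $t/\sqrt n$ with probability at most $e^{-c_0t^2}$ (Meckes, 2019, Chapter 5). ∎

### 3.2 LINEAR ENCODERS IN THE LATENT CLASS MODEL

The first lower bound shows the mechanism. Noise in the weights adds a positive multiple of the identity to the mean kernel, and positive semidefinite terms cannot cancel it. The posterior must therefore amplify the relevant subspace until this contribution is negligible.

**Theorem 3.** *Let $\Lambda$ be large, let $d_0\ge\Lambda^2$, and let $d\ge1$. For every prior $\mathcal P$ over linear maps $\mathbb R^{d_0}\to\mathbb R^d$, there is a $(\Lambda,\eta)$-easy latent class model with $\tau=0$ such that*
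$$\mathcal P\{f:R_{\rm un}(f)\le\tfrac12-\eta\}\le\exp(-c\Lambda^{5/2}).$$
*If the weights are iid centred Gaussians under $\mathcal P$, this mass is also at most $\exp(-c\,d\Lambda^{3/2})$, whatever their variance.*

*Proof.* **Construction.** We will choose constants $s,R_0\ge1$ depending on $\eta$. Put
$$r=\lfloor\Lambda/R_0^2\rfloor,\qquad n=r^2,\qquad\theta=s/\sqrt r.$$
We use only the first $n$ input coordinates and restrict all encoders to them. Fix a frame $G$.

A class is a pair $(u,e)$ of independent vectors $u\sim\mathcal N(0,I_r/r)$ and $e\sim\mathcal N(0,I_n/n)$. A *raw* sample from this class is
$$x=Gy+\zeta e,\qquad y=\sqrt\theta\,u+\sqrt{1-\theta}\,\xi,$$
with fresh $\xi\sim\mathcal N(0,I_r/r)$ and $\zeta\sim\mathcal N(0,1)$. The observed sample is $x/R_0$ if $\|x\|\le R_0$, and $0$ otherwise. Since $\mathbb E\|x\|^2=2$, truncation affects a triplet with probability at most $6/R_0^2$.

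**The model is easy.** Apply the kernel matrix $\sqrt r\,GG^\top$ to raw samples. The two scores are $\sqrt r\,y\cdot y^\pm$, up to terms with second moment $O(1/r)$. Their second moments are at most $C(1+s^2)$. Their difference converges in law to $\mathcal N(s,2)$ as $r\to\infty$.

By uniform integrability, we can choose $s$ so that the raw loss is at most $\eta/2$ for large $r$. By Cauchy-Schwarz, truncated triplets contribute at most $C(1+s)/R_0$ to the loss. Choose $R_0$ so that this quantity and $6/R_0^2$ are both at most $\eta/2$. On observed samples, the matrix $R_0^2\sqrt r\,GG^\top$ then has loss at most $\eta$. Its Frobenius norm is $R_0^2r\le\Lambda$.

**What a good encoder must satisfy.** Suppose that $W$ has risk at most $1/2-\eta$. Then $W\ne0$, and its raw risk is at most $1/2-\eta/2$. Set
$$M=W^\top W,\qquad N=G^\top MG,\qquad b={\rm tr}(M)/n>0.$$
Write $y^+=\theta y+\sqrt{1-\theta^2}\,y'$, where $y'$ is an independent copy of $y$. Given $(y,\zeta,e,e^-)$, the raw margin is Gaussian. Its mean is $\mu=\theta x^\top MGy$. The contributions of $y^-$ and $\zeta^+$ show that its variance is at least
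$$S=\|G^\top Mx\|^2/r+(x^\top Me)^2.$$
It follows that $\mathbb E\min\{1,|\mu|/\sqrt S\}\ge\eta/2$.

Averaging first over $\zeta$ gives $\mathbb ES\ge\|N\|_F^2/r^2+b^2$. Moreover, $S$ is a nonnegative polynomial of degree at most 6 in Gaussian variables. For such polynomials, $\Pr(S\le\alpha\,\mathbb ES)\le C\alpha^{1/6}$ for all $\alpha>0$ (Carbery and Wright, 2001). Choosing $\alpha$ to make this at most $\eta/4$, we obtain
$$\mathbb E|\mu|\ge c\,(\|N\|_F/r+b).$$
On the other hand, $M\succeq0$ implies $2|e^\top MGy|\le e^\top Me+y^\top Ny$. Hence $\mathbb E|\mu|\le\theta\,(2\,{\rm tr}(N)/r+b)$. For large $r$ the term $\theta b$ can be absorbed, which leaves
$${\rm tr}(N)\ge c'\big(\sqrt r\,\|N\|_F+r^{3/2}b\big).\tag{4}$$
By Hölder's inequality, the singular values of $WG$ satisfy $(\sum\sigma_i^2)^3\le(\sum\sigma_i)^2\sum\sigma_i^4$. Together with (4), this gives
$$\|WG\|_*^2\ge\frac{{\rm tr}(N)^3}{\|N\|_F^2}\ge c'^3\,r^{5/2}\,\frac{\|W\|_F^2}{n}.$$

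**Averaging.** For fixed $W\neq0$ and random $G$, Lemma 2 bounds the probability of the last inequality by $\exp(-cr^{5/2})$. By Fubini's theorem, some $G$ satisfies the first claim.

For the second claim, (4) implies $\|WG\|_F^2\ge\beta\|W\|_F^2$ with $\beta=c'/\sqrt r$. Normalise the weight variance to 1. For every $G$, the variables $Y_1=\|WG\|_F^2$ and $Y_2=\|W\|_F^2-Y_1$ are independent chi-squares, with $dr$ and $d(n-r)$ degrees of freedom. Therefore
$$\Pr(Y_1\ge\beta Y_2)\le\mathbb E\,e^{(Y_1-\beta Y_2)/4}=2^{dr/2}(1+\beta/2)^{-d(n-r)/2}\le e^{-c\,dr^{3/2}}.\qquad∎$$

By Lemma 1 and $R_{\rm un}\le L_{\rm un}$, both versions of (3) stay above $1/2-2\eta$ while $m\le c\Lambda^{5/2}$. Meanwhile (2) certifies a supervised loss of $2\eta$ from $O(\Lambda^2)$ triplets.

Two refinements used by Nozawa et al. (2020) do not remove the dependence on $d$. A union bound over prior variances is dominated by a mixture prior, for which the same mass bound holds. Centring the prior at an iid centred Gaussian initialisation gives, on average, another isotropic Gaussian prior. By Markov's inequality, the second claim then holds with $c/2$ in place of $c$, except on an exponentially unlikely set of initialisations.

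### 3.3 RELAXING THE LINEARITY ASSUMPTION

A prior over deep networks could try to remove the unwanted part of the kernel by nonlinear means. For general triplet distributions, this does not improve the exponent.

**Theorem 4.** *Let $\Lambda$ be large, let $d_0\ge\Lambda^2$, and let $d\ge1$. Let $\mathcal P$ be any prior over measurable maps $f:X\to\mathbb R^d$ with $\|f(\cdot)\|\le B$, where $B\le\exp(\Lambda^2)$. There is a $(\Lambda,\eta)$-easy triplet distribution such that*
$$\mathcal P\{f:L_{\rm un}(f)\le1-\eta\}\le\exp(-c\Lambda^{5/2}).$$

The proof replaces the Hölder step above by an inequality on the sphere. Let $a,a'$ be independent and uniform on $\mathbb S^{r-1}$. For $g:\mathbb S^{r-1}\to\mathbb R^d$ and an orthogonal projector $\Pi$ on $\mathbb R^r$, define
$$\Gamma_g(\Pi)=\mathbb E\big[{\rm sgn}(\Pi a\cdot\Pi a')\;g(a)\cdot g(a')\big].$$
We write $\nabla g(a)\in\mathbb R^{d\times r}$ for the tangential Jacobian.

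**Lemma 5.** *Fix $p\in(0,1)$, and let $r$ be large in terms of $\eta$ and $p$. Suppose that $g$ is $C^1$, that $\Gamma_g(I_r)\ge\eta/2$, and that $\Gamma_g(\Pi)\le2/p$ for every $\Pi$. Then*
$$\mathbb E\|\nabla g(a)\|_*^2\ge c_1r^{5/2},$$
*where $c_1>0$ depends only on $\eta$ and $p$.*

Lemma 5 is proved in Appendix A.

*Proof of Theorem 4.* **Construction.** We will choose $s\ge1$ and $p<1/2$ depending on $\eta$. Put $r=\lfloor\Lambda/(4s)\rfloor$ and $n=r^2$. We build triplets in the ball of radius 2 in $\mathbb R^n$, and the learner observes them divided by 2. Accordingly, write $F(y)=f(y/2)$, extended by zero outside that ball.

Let $v$ have iid coordinates, with $\sqrt n\,v_i$ having density $\cos^2(\pi z/2)$ on $[-1,1]$. Then $\|v\|\le1$. Let $v^+,v^-$ be independent copies of $v$. Obtain $\tilde v$ from $v$ by resampling each coordinate independently with probability $1/2$. All these variables are independent of $a,a'$.

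Fix a frame $G$. The anchor is always $x=Ga+v$, and the other two points are of one of three types.

| Type | Probability | $x^+$ | $x^-$ |
|---|---|---|---|
| A | $1-2p$ | ${\rm sgn}(a\cdot a')\,Ga'+v^+$ | $-{\rm sgn}(a\cdot a')\,Ga'+v^-$ |
| B | $p$ | $Ga'+v^+$ | $-Ga'+v^-$ |
| C | $p$ | $Ga+v^+$ | $Ga+\tilde v$ |

Type A carries the signal, and type B is label noise. In type C the negative shares part of the anchor's nuisance, which takes the distribution outside the latent class model.

**The distribution is easy.** Apply $4s\sqrt r\,GG^\top$ to observed samples. This matrix has Frobenius norm $4sr\le\Lambda$. We have $\mathbb E\|G^\top v\|^2\le1/r$, and $\mathbb E|w\cdot v|\le1/r$ for every unit vector $w$. Put $Y=\sqrt r\,a\cdot a'$. Up to errors with $L^1$ norm at most $6s/\sqrt r$, the margins of the three types are
$$2s|Y|,\qquad 2sY,\qquad 0.$$
Here $\mathbb E|Y|\le1$, and $Y$ converges in law to a standard Gaussian $Y_\infty$. Choose $s$ with $\mathbb E\,\ell(2s|Y_\infty|)\le\eta/4$, and then $p$ with $2p(1+4s)\le\eta/4$. The loss is at most $\eta$ for large $r$.

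**What a good feature map must satisfy.** Define $\bar F(y)=\mathbb E_vF(y+v)$ and $g(a)=\bar F(Ga)$. The density of $v$ is $C^1$ and compactly supported, so both functions are $C^1$. Define also
$$V(y)=\sum_{i=1}^n\mathbb E\,\big\|\mathbb E[F(y+v)\mid v_i]-\bar F(y)\big\|^2.$$
Let $F(y+v)=\sum_{T\subseteq[n]}F_T$ be the orthogonal Hoeffding decomposition in the coordinates of $v$. Then $V(y)=\sum_i\mathbb E\|F_{\{i\}}\|^2\le B^2$.

Suppose that $L_{\rm un}(f)\le1-\eta$. The conditional losses on types B and C are then at most $1/p$.

*Type C.* Given $y=Ga$, the mean margin is
$$-\sum_{T\ne\emptyset}2^{-|T|}\,\mathbb E\|F_T\|^2\le-V(y)/2.$$
By Jensen's inequality and (1), the loss on this type is at least $1+\mathbb E_aV(Ga)/4$. Hence
$$\mathbb E_aV(Ga)\le4/p.\tag{5}$$

*Type B.* The margin $Z$ is symmetric. Its loss is therefore at least 1 by Jensen's inequality, and at least $\mathbb E|Z|/4$ by (1). Also $\mathbb E[Z\mid a,a']=g(a)\cdot[g(a')-g(-a')]$. Thus, for every $\Pi$,
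$$2\Gamma_g(\Pi)=\mathbb E[{\rm sgn}(\Pi a\cdot\Pi a')Z]\le\mathbb E|Z|\le4/p.$$

*Type A.* The other two types have loss at least 1, so this one has loss at most $1-\eta$. Its mean margin is $2\Gamma_g(I_r)$. Jensen's inequality and (1) give $2\Gamma_g(I_r)\ge\eta$.

Lemma 5 now yields
$$\mathbb E_a\|\nabla g(a)\|_*^2\ge c_1r^{5/2}.\tag{6}$$

**A fixed map rarely satisfies both (5) and (6).** Fix $f$, and let $J(y)$ be the Jacobian of $\bar F$. The function $J$ does not depend on $G$. Differentiating the density shows that its $i$th column is
$$\sqrt n\;\mathbb E\big[F(y+v)\,\pi\tan(\pi\sqrt n\,v_i/2)\big].$$
The factor $\pi\tan(\pi\sqrt n\,v_i/2)$ has mean 0 and variance $\pi^2$. By Cauchy-Schwarz,
$$\|J(y)\|_F^2\le\pi^2nV(y).\tag{7}$$
Moreover, $\nabla g(a)=J(Ga)\,G(I_r-aa^\top)$.

Draw $G$ uniformly, fix $a$, and condition on $y=Ga$. The matrix $J(y)$ is now fixed, while the restriction of $G$ to $a^\perp$ is a uniformly random isometry into $y^\perp$. Apply Lemma 2 in dimensions $(n-1,r-1)$, together with (7). For $t\ge r$, we obtain
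$$\|\nabla g(a)\|_*^2\le8\pi^2t^2\,V(Ga)\tag{8}$$
except with probability $e^{-c_0t^2}$.

Call $G$ *regular* if the set of $a$ violating (8) has measure at most $e^{-c_0t^2/2}$. By Fubini's theorem and Markov's inequality, $G$ is irregular with probability at most $e^{-c_0t^2/2}$.

For all $a$ and $G$, (7) gives $\|\nabla g(a)\|_*^2\le r\|J(Ga)\|_F^2\le\pi^2r^3B^2$. Thus, if $G$ is regular and (5) holds,
$$\mathbb E_a\|\nabla g(a)\|_*^2\le\frac{32\pi^2t^2}{p}+\pi^2r^3B^2e^{-c_0t^2/2}.$$
Take $t^2=c_1p\,r^{5/2}/(64\pi^2)$, which exceeds $r^2$ for large $r$. The first term equals $c_1r^{5/2}/2$. The second tends to zero, because $\ln B\le\Lambda^2=O(r^2)$. This contradicts (6).

Hence $L_{\rm un}(f)\le1-\eta$ is possible only for irregular $G$, an event of probability at most $\exp(-c\Lambda^{5/2})$. Averaging over $f\sim\mathcal P$ and applying Fubini's theorem gives the required frame. ∎

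By Lemma 1, the bound (3) cannot improve on the loss of the zero map by more than $2\eta$ while $m\le c\Lambda^{5/2}$. The $\chi^2$ certificate needs $m\ge\exp(c\Lambda^{5/2})$, even on iid data. This is consistent with Nozawa et al. (2020), who attribute their weak non-iid results to the growth of that divergence.

## 4 FROM LOWER BOUNDS TO AN OPTIMAL PRIOR

The exponent $5/2$ is attained by letting the prior variance depend on the output coordinate.

**Theorem 6.** *Let $0<\varepsilon\le\Lambda$, and let $d_0$ be arbitrary. There is a centred Gaussian prior $\mathcal P$ over linear encoders with the following property. For every $M\succeq0$ with $\|M\|_F\le\Lambda$, some Gaussian posterior $\mathcal Q$ satisfies*
$${\rm KL}(\mathcal Q\|\mathcal P)\le C(\Lambda/\varepsilon)^{5/2},\qquad\sup_{x,y\in X}\ \mathbb E_{W\sim\mathcal Q}\,|x^\top(W^\top W-M)y|\le\varepsilon.$$

*Proof.* By rescaling, it suffices to treat $\Lambda\ge2$ and obtain error at most $C$ with divergence at most $C\Lambda^{5/2}$.

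Discard the eigenvalues of $M$ that are at most 1. This changes each score by at most 1. For each $\kappa\in\{2,4,8,\dots\}$ with $\kappa<2\Lambda$, let $M_\kappa$ be the part of $M$ with eigenvalues in $(\kappa/2,\kappa]$. Then
$${\rm rank}(M_\kappa)\le4\Lambda^2/\kappa^2,\qquad{\rm tr}(M_\kappa)\le2\Lambda^2/\kappa.$$
Put $u=\kappa/\sqrt\Lambda$ and $\varepsilon_\kappa=\min\{u,1/u\}^{1/4}$, so that $\sum_\kappa\varepsilon_\kappa\le C$. The encoder stacks independent blocks of rows $W_\kappa$, so kernels and divergences add over blocks.

**Small eigenvalues ($u\le1$).** We store $M_\kappa$ in the covariance, using a random projection in the manner of Johnson and Lindenstrauss (1984). Take $k=\lceil\kappa^2/\varepsilon_\kappa^2\rceil$ iid rows. Their law is $\mathcal N(0,\varepsilon_\kappa I/k)$ under the prior and $\mathcal N(0,(\varepsilon_\kappa I+M_\kappa)/k)$ under the posterior.

The score $x^\top W_\kappa^\top W_\kappa y$ has bias at most $\varepsilon_\kappa$ and variance at most $2(\varepsilon_\kappa+\kappa)^2/k\le8\varepsilon_\kappa^2$. Its expected error is therefore at most $4\varepsilon_\kappa$. The divergence is at most
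$$\frac{k\,{\rm tr}(M_\kappa)}{2\varepsilon_\kappa}\le\frac{2\kappa\Lambda^2}{\varepsilon_\kappa^3}=2\Lambda^{5/2}u^{1/4}.$$

**Large eigenvalues ($u>1$).** We store $M_\kappa$ in the mean. Take $k=\lfloor4\Lambda^2/\kappa^2\rfloor\ge1$ rows, and write $M_\kappa=A^\top A$ with $A\in\mathbb R^{k\times d_0}$. Let $\Xi$ be a standard Gaussian matrix, and set $\sigma^2=\min\{\varepsilon_\kappa/k,\ \varepsilon_\kappa^2/\kappa\}$. The block is $\sigma\Xi$ under the prior and $A+\sigma\Xi$ under the posterior.

The expected error is at most $2\sigma\sqrt\kappa+\sigma^2k\le3\varepsilon_\kappa$. The divergence is
$$\frac{{\rm tr}(M_\kappa)}{2\sigma^2}\le4\Lambda^{5/2}u^{-11/4}+\Lambda^2u^{1/2}.$$

Neither prior depends on $M$. The values of $u$ form a geometric sequence below $2\sqrt\Lambda$, so the divergences sum to at most $C\Lambda^{5/2}$. The errors sum to at most $C$. ∎

Take $\varepsilon=\eta/4$. Since $\ell$ is 2-Lipschitz, every $(\Lambda,\eta)$-easy distribution admits a posterior with $L_{\rm un}(\mathcal Q)\le2\eta$ and divergence $O(\Lambda^{5/2})$. The zero-one version of (3) then certifies risk $O(\eta)$ from $O(\Lambda^{5/2})$ triplets, which matches Theorem 3.

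To meet the norm constraint of Theorem 4, project each output onto the ball of radius $\exp(\Lambda^2)$. This cannot increase the divergence. Since $Wx$ is Gaussian with $\mathbb E\|Wx\|^2\le\Lambda+\varepsilon$, we have $\mathbb E\|Wx\|^4\le3(\Lambda+\varepsilon)^2$. By the Markov and Cauchy-Schwarz inequalities, the projection changes the loss by $o(1)$. The divergence forced by Theorem 4 is therefore also of optimal order.

## 5 CONCLUSION

Competing with linear encoders of kernel norm $\Lambda$ costs divergence $\Theta(\Lambda^{5/2})$ under the best prior over feature maps, although $O(\Lambda^2)$ triplets suffice to learn and certify. Changing the architecture or the posterior family does not close this gap. Randomising the similarity score does.

Our results concern fixed accuracy and priors chosen independently of the data distribution. The bound for nonlinear maps uses negatives correlated with the anchor. Whether it also holds within the latent class model remains open.

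## A PROOF OF LEMMA 5

We use three standard facts about spherical harmonics on $\mathbb S^{j-1}$, for $j\ge3$ (Dai and Xu, 2013, Chapter 1).

- The Laplacian acts on harmonics of degree $k$ as $-k(k+j-2)$.
- A kernel depending only on $u\cdot u'$ acts on each degree as a scalar (the Funk-Hecke formula).
- The space of harmonics of any degree $k\ge3$ has dimension at least $j(j-1)(j+4)/6\ge j^3/6$.

Put
$$T=\frac4r\,\mathbb E\|\nabla g(a)\|_*^2,\qquad D=\sqrt r\,\mathbb E[g(a)a^\top],\qquad{\rm Var}(g)=\mathbb E\|g-\mathbb Eg\|^2.$$
We must bound $T$ below by a constant multiple of $r^{3/2}$.

**Step 1: two consequences of a small gradient.** The Poincaré inequality gives ${\rm Var}(g)\le\mathbb E\|\nabla g\|_F^2/(r-1)$. Integration by parts against the coordinate functions gives $\mathbb E\nabla g=(r-1)\,\mathbb E[g(a)a^\top]$. Since $\|\cdot\|_F\le\|\cdot\|_*$ and the nuclear norm is convex,
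$${\rm Var}(g)\le T,\qquad\|D\|_*^2\le T.\tag{9}$$

**Step 2: the sign kernel mostly measures the linear part.** Let $\Pi$ have rank $j\ge3$. Then $u=\Pi a/\|\Pi a\|$ is uniform on the unit sphere of its range. Set $D_\Pi=\sqrt j\,\mathbb E[g(a)u^\top]$. The degree-one component of $\mathbb E[g(a)\mid u]$ has squared $L^2$ norm $\|D_\Pi\|_F^2$.

Let $\lambda_k$ be the eigenvalue of the kernel ${\rm sgn}(u\cdot u')$ on degree $k$. It vanishes for even $k$, and $\lambda_1=\mathbb E|u_1|$. Since $\mathbb Eu_1^2=1/j$ and $\mathbb Eu_1^4\le3/j^2$, Hölder's inequality gives
$$(3j)^{-1/2}\le\lambda_1\le j^{-1/2}.$$
The kernel has $L^2$ norm 1, so its squared eigenvalues sum to 1 when counted with multiplicity. Hence $|\lambda_k|\le3j^{-3/2}$ for $k\ge3$. Conditioning does not increase variance, so (9) yields
$$\big|\Gamma_g(\Pi)-\lambda_1\|D_\Pi\|_F^2\big|\le3Tj^{-3/2}.\tag{10}$$

We may assume $T\le\eta r^{3/2}/12$, as otherwise we are done. Apply (10) first to $I_r$ and then to a general $\Pi$. The two hypotheses of the lemma give
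$$\|D\|_F^2\ge\frac{\eta\sqrt r}4,\qquad\|D_\Pi\|_F^2\le\frac{4\sqrt j}{p}+\frac{6T}{j}.\tag{11}$$

**Step 3: comparing $D_\Pi$ with $D\Pi$.** The variable $\varrho=\sqrt r\,\|\Pi a\|$ is independent of $u$. The beta law of $\|\Pi a\|^2$ gives $\mathbb E\varrho^2=j$ and ${\rm Var}(\varrho^2)=2j(r-j)/(r+2)\le2j$. Therefore
$$\mathbb E(\varrho-\sqrt j)^2\le{\rm Var}(\varrho^2)/j\le2.$$
In an orthonormal basis of the range of $\Pi$, the coordinates of $(\varrho-\sqrt j)u$ are centred and orthogonal in $L^2$, with variances at most $2/j$. By Bessel's inequality and (9),
$$\|D\Pi-D_\Pi\|_F^2=\big\|\mathbb E[g(a)(\varrho-\sqrt j)u^\top]\big\|_F^2\le2T/j.\tag{12}$$

**Step 4: choosing the subspace.** Let $\Pi$ project onto $j$ leading right singular directions of $D$, completed arbitrarily if $D$ has smaller rank. Every remaining singular value is at most $\|D\|_*/j$. Thus (9) gives $\|D(I_r-\Pi)\|_F^2\le T/j$. Combining this with (11) and (12),
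$$\frac{\eta\sqrt r}4\le\|D\|_F^2\le2\|D_\Pi\|_F^2+\frac{4T}j+\frac Tj\le\frac{8\sqrt j}{p}+\frac{17T}{j}.$$
Take $j=\lfloor(\eta p/64)^2r\rfloor$, which is at least 3 for large $r$. Then $8\sqrt j/p\le\eta\sqrt r/8$, so $T\ge\eta j\sqrt r/136$. It follows that $\mathbb E\|\nabla g\|_*^2=rT/4\ge c_1r^{5/2}$. ∎
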